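\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sI}{\mathcal{I}}
\newcommand{\sJ}{\mathcal{J}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\Marg}{\hat\theta_{\mathrm{marg}}}
\newcommand{\Mom}{\hat\theta_{\mathrm{mom}}}
\newcommand{\vMarg}{\Sigma_{\mathrm{marg}}}
\newcommand{\vMom}{\Sigma_{\mathrm{mom}}}
\newcommand{\cvd}{\xrightarrow{d}}

\title{Asymptotic Normality under Indirect Supervision:\\
One Elementary Proof for Two Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

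\begin{document}
\maketitle

\begin{abstract}
An exponential family observed through a known noisy channel can be fitted
by maximum marginal likelihood or by linear moments. Raghunathan, Frostig,
Duchi and Liang (2016) obtained the limiting Gaussian laws of the two
estimators, one from general likelihood theory and the other from the delta
method. We prove both limits by a single short argument whose only
probabilistic inputs are the law of large numbers, the central limit theorem
and Slutsky's lemma. The idea is that the unbiased statistic defining the
moment estimator also controls the non-concave marginal likelihood on the
whole parameter space. Existence and consistency of its global maximizers,
and invertibility of its information matrix, are proved along the way.
\end{abstract}

\section{Introduction}

Suppose that $y$ follows an exponential family with sufficient statistics
$\phi(y)$, and that we see only a noisy or coarse observation $o$ of it.
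\citet{rfdl} study the case where some function $\beta(o)$ is unbiased for
$\phi(y)$. One can then average $\beta$ and solve a convex problem instead of
maximizing the marginal likelihood. Their main theoretical result, Proposition~2,
gives the statistical price of doing so: both estimators are asymptotically
normal, with explicit covariances.

Their proof computes these covariances and leaves convergence to standard
theory \citep{vaart}. Carried out in full, that route has three parts.
First, the global maximizer of a non-concave likelihood on $\R^d$ must be shown
to exist and be consistent, using either a uniform law of large numbers for
log-likelihoods or Wald's covering argument on a compactification.
Second, one applies a normality theorem for maximum likelihood, which takes
consistency and a nonsingular information matrix as hypotheses.
Third, the moment estimator is treated separately, by the inverse function
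theorem and the delta method.

In this paper, we reduce the first part to a quadratic bound on the logarithm
followed by Cauchy--Schwarz against $\beta$. This shows that both estimators
satisfy the same inequality, \eqref{eqn:key} below, and from that point on they
share one proof. The second part becomes a single Taylor expansion, and the
third is no longer needed.

Section~\ref{sec:variance} contains the statement and the whole proof.
Section~\ref{sec:geometry} interprets the proof and examines its hypotheses.
The source's formulas for particular privacy mechanisms (its Lemma~1 and
Theorems~1 and~2) are recovered in Lemma~\ref{lem:rr} and
Appendix~\ref{sec:privacy}.

\section{Setup}
\label{sec:setup}

\paragraph{Notation.}
We write $\|v\|$ for the Euclidean norm, $v^{\otimes 2}$ for $vv^\top$, and
$\hat\E$ for the average over the sample. The symbols $\BP$, $\E$ and $\cov$
refer to the true distribution.

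\paragraph{Model.}
We use the unconditional, well-specified setting of \citet[Section~5]{rfdl}.
The output set $\sY$ is finite (there, $\sY=[K]^L$), the features are
$\phi:\sY\to\R^d$, and
\[
  p_\theta(y)=\exp\{\theta^\top\phi(y)-A(\theta)\},\qquad \theta\in\R^d .
\]
Draw $y\sim p^*=p_{\theta^*}$ and then $o\sim S(\cdot\mid y)$. The sample
consists of $n$ independent copies of $o$. Observations may lie in any
measurable space, and $S(o\mid y)$ denotes a density with respect to a common
dominating measure.

\paragraph{Observation function.}
We are given an $\R^d$-valued function $\beta$ such that\footnote{This is the
form of the condition used in the source's proof. Its displayed definition
prints $x$ as the conditioning variable.}
\begin{equation}
  \label{eqn:unbiased}
  \E[\beta(o)\mid y]=\phi(y).
\end{equation}
We take $\sI=\cov[\phi(y)]$ to be invertible and $\E\|\beta(o)\|^2$ to be finite.
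These two conditions are implicit in the source, since they say exactly that
formula \eqref{eqn:mom} below is defined.

\paragraph{Estimators.}
The two estimators are
\[
  \Marg\in\argmax_{\theta\in\R^d}\ \hat\E\Big[\log\sum_{y}S(o\mid y)p_\theta(y)\Big],
  \qquad
  \Mom\in\argmax_{\theta\in\R^d}\ \big\{\theta^\top\hat\E[\beta(o)]-A(\theta)\big\}.
\]
Any measurable choice of global maximizer is allowed, with an arbitrary value
when none exists.

\section{Asymptotic analysis}
\label{sec:variance}

\begin{proposition}[{\citealp[Proposition~2]{rfdl}}]
\label{prop:main}
In the setting of Section~\ref{sec:setup},
\[
  \sqrt n(\Marg-\theta^*)\cvd\sN(0,\vMarg)
  \quad\text{and}\quad
  \sqrt n(\Mom-\theta^*)\cvd\sN(0,\vMom),
\]
where
\begin{align}
  \vMarg&=\big(\sI-\E[\cov[\phi(y)\mid o]]\big)^{-1},\label{eqn:marg}\\
  \vMom&=\sI^{-1}+\sI^{-1}\,\E[\cov[\beta(o)\mid y]]\,\sI^{-1}.\label{eqn:mom}
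\end{align}
\end{proposition}

Although $\beta$ appears in neither $\Marg$ nor $\vMarg$, its existence is the
only hypothesis that makes $o$ informative about $y$. We bring it to bear on
the likelihood through one identity. For any function $f$ on $\sY$,
conditioning $\beta(o)f(y)$ on $o$ and on $y$ in turn gives
\begin{equation}
  \label{eqn:transfer}
  \E\big[\beta(o)\,\E[f(y)\mid o]\big]=\E[\phi(y)f(y)].
\end{equation}

\begin{proof}
Translate $\theta$ so that $\theta^*=0$, and subtract $\E[\phi]$ from both
$\phi$ and $\beta$. This changes neither the estimation errors nor the
covariances. Now $p_\theta=p^*e^{\theta^\top\phi-A(\theta)}$, where
$A(\theta)=\log\E[e^{\theta^\top\phi}]$ is convex, with $A(0)=0$ and
$\nabla A(0)=0$. Since $\sI\succ0$, Jensen's inequality gives $A(\theta)>0$ for
$\theta\ne0$. Up to an additive constant, each objective has the form
\[
  F_n(\theta)=\hat\E[a_o(\theta)]-A(\theta),\qquad
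  a_o(\theta)=
  \begin{cases}
    \theta^\top\beta(o)&\text{for }\Mom,\\
    \log\E[e^{\theta^\top\phi}\mid o]&\text{for }\Marg\text{ (by Bayes' rule)}.
  \end{cases}
\]

\emph{Step 1: localize.}
We claim that almost surely there are numbers $\varepsilon_n\to0$ such that,
for all $\theta\in\R^d$,
\begin{equation}
  \label{eqn:key}
  F_n(\theta)\ge0\quad\Longrightarrow\quad A(\theta)\le\varepsilon_n\|\theta\|.
\end{equation}
For $\Mom$, take $\varepsilon_n=\|\hat\E[\beta]\|$.

For $\Marg$, put $f_\theta=p_\theta/p^*-1$ and
$r_\theta(o)=\E[f_\theta(y)\mid o]$. Both have mean zero and take values in
$(-1,B-1]$, where $B=1/\min_y p^*(y)$. On that interval Taylor's theorem gives
$\log(1+t)\le t-ct^2$, with $c=1/(2B^2)$. Hence
\begin{equation}
  \label{eqn:quadratic}
  F_n(\theta)=\hat\E[\log(1+r_\theta)]
  \le\hat\E[r_\theta-c\,r_\theta^2]
  \le-c\,\E[r_\theta^2]+\eta_n,
\end{equation}
where $\eta_n\ge0$ does not depend on $\theta$ and tends to $0$ almost surely.
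Indeed, $\hat\E[r_\theta-c\,r_\theta^2]$ is a quadratic polynomial in the
bounded vector $f_\theta\in\R^{\sY}$. Its finitely many coefficients are the
sample means of $\BP[y\mid o]$ and $-c\,\BP[y\mid o]\,\BP[y'\mid o]$, and they
converge to their expectations. Next, convexity, \eqref{eqn:transfer} and
Cauchy--Schwarz give
\begin{equation}
  \label{eqn:cs}
  A(\theta)\le\theta^\top\nabla A(\theta)
  =\theta^\top\E[\phi f_\theta]
  =\theta^\top\E[\beta r_\theta]
  \le\|\theta\|\sqrt{\E\|\beta\|^2\;\E[r_\theta^2]}.
\end{equation}
If $F_n(\theta)\ge0$, then $\E[r_\theta^2]\le\eta_n/c$ by \eqref{eqn:quadratic},
and \eqref{eqn:key} follows.

Fix $\rho>0$. By convexity,
$A(\theta)/\|\theta\|\ge\min_{\|v\|=\rho}A(v)/\rho>0$ whenever
$\|\theta\|\ge\rho$. So by \eqref{eqn:key}, for large $n$ the closed set
$\{F_n\ge0\}$, which contains $0$, lies in the ball of radius $\rho$. Thus,
almost surely, $F_n$ eventually attains its maximum, and every choice of
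maximizers $\hat\theta$ tends to $0$.

\emph{Step 2: linearize.}
The first three derivatives of $\log\sum_y w(y)e^{\theta^\top\phi(y)}$, for any
distribution $w$, are the mean, covariance and third central moments of $\phi$
under the distribution proportional to $we^{\theta^\top\phi}$. Since $\phi$ is
bounded, the third derivatives of $F_n$ are bounded by a deterministic constant.
Also $\nabla F_n(0)=\hat\E[g]$ and, almost surely, $-\nabla^2F_n(0)\to M$, where
\[
  \begin{array}{c|c|c|c}
    & g & M & \cov[g]\\ \hline
    \rule{0pt}{2.8ex}\Mom & \beta & \sI & \sI+\E[\cov[\beta\mid y]]\\
    \rule{0pt}{2.8ex}\Marg & s:=\E[\phi\mid o] & \sJ:=\sI-\E[\cov[\phi\mid o]] & \sJ
  \end{array}
\]
In both rows $\E[g]=0$, and the last column is the law of total covariance.
The matrix $\sJ=\E[ss^\top]$ is invertible: if $v^\top s=0$ almost surely, then
\eqref{eqn:transfer} with $f=v^\top\phi$ reads $0=\sI v$, so $v=0$.
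As $\hat\theta\to0$, Taylor's theorem gives, almost surely,
\[
  0=\nabla F_n(\hat\theta)=\hat\E[g]-M\hat\theta+o(\|\hat\theta\|).
\]
Since $M$ is invertible, $\|\hat\theta\|=O(\|\hat\E[g]\|)$, and so
\begin{equation}
  \label{eqn:linear}
  \hat\theta=M^{-1}\hat\E[g]+o(\|\hat\E[g]\|).
\end{equation}
By the central limit theorem and Slutsky's lemma,
$\sqrt n\,\hat\theta\cvd\sN(0,M^{-1}\cov[g]M^{-1})$. The two rows of the table
give \eqref{eqn:mom} and \eqref{eqn:marg}.
\end{proof}

\paragraph{Randomized response.}
For a specific channel, it remains to evaluate
$H=\E[\cov[\beta(o)\mid y]]$ in \eqref{eqn:mom}. In classical randomized
response, $o=y$ with probability $\epsilon\in(0,1]$, and otherwise $o$ is an
independent draw $y'$ from a known distribution. With $m=\E[\phi(y')]$, the
observation function is $\beta(o)=m+(\phi(o)-m)/\epsilon$.

\begin{lemma}[{\citealp[Lemma~1]{rfdl}}]
\label{lem:rr}
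For randomized response, $\vMom=\sI^{-1}+\sI^{-1}H\sI^{-1}$ with
\[
  H=\frac{1-\epsilon}{\epsilon^2}\cov[\phi(y')]
   +\frac{1-\epsilon}{\epsilon}\,\E[(\phi(y)-m)^{\otimes2}].
\]
\end{lemma}

\begin{proof}
Given $y$, the vector $\beta-m$ has mean $\phi(y)-m$ and second moment
$\epsilon^{-1}(\phi(y)-m)^{\otimes2}+(1-\epsilon)\epsilon^{-2}\cov[\phi(y')]$.
Subtract the outer square of the mean and average over $y$.
\end{proof}

\section{The geometry of the argument}
\label{sec:geometry}

We keep the normalization $\theta^*=0$, $\E[\phi]=0$. The quantity
$\E[r_\theta^2]$ is the $\chi^2$-divergence of the law of $o$ under $\theta$
from its true law. Inequality \eqref{eqn:quadratic} says that a parameter with
a competitive likelihood has small divergence. Inequality \eqref{eqn:cs} says
that the model cannot bend back towards the true law of $o$, even as
$\|\theta\|\to\infty$, because the mean of $\beta$ keeps the two apart.

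\paragraph{Relative efficiency.}
By \eqref{eqn:linear}, the two estimators are to first order the sample means
of $\sI^{-1}\beta$ and $\sJ^{-1}s$. By \eqref{eqn:transfer},
$\E[\beta s^\top]=\sI$, so $\sI^{-1}\beta-\sJ^{-1}s$ is uncorrelated with $s$.
Pythagoras' theorem then gives
\[
  \vMom=\vMarg+\cov[\sI^{-1}\beta-\sJ^{-1}s].
\]
This is the usual Cram\'er--Rao projection. It shows that $\vMarg\preceq\vMom$,
with equality exactly when $\beta=\sI\sJ^{-1}s$ almost surely.

\paragraph{Without an observation function.}
For $\Marg$, we used $\beta$ only in \eqref{eqn:cs} and to invert $\sJ$.
Suppose that no $\beta$ is available, but that $\sJ\succ0$ and
$\inf_{\|\theta\|\ge\rho}\E[r_\theta^2]>0$ for every $\rho>0$. Then
\eqref{eqn:quadratic} by itself shrinks $\{F_n\ge0\}$ to the origin, and Step~2
again gives the limit law for $\Marg$.

\paragraph{Infinite output sets.}
For $\Mom$, the proof needs only that $A$ is convex, and smooth near $\theta^*$
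with $\sI\succ0$. It therefore covers any exponential family with $\theta^*$
interior to the natural parameter space. The statement about $\Marg$ is false
in that generality. Let $y$ be Gaussian with unknown mean and variance, and
apply randomized response with $0<\epsilon<1$ and $y'\sim\sN(0,1)$. A
square-integrable $\beta$ exists. But the marginal likelihood tends to infinity
when the mean is set to a data point and the variance tends to zero, so it
never has a maximizer. This is the familiar degeneracy of normal mixtures
\citep{kw}.

\section{Related work and discussion}

The results reproved here are due to \citet{rfdl}. Their likelihood half has
classical antecedents. The formula for $\sJ$ is the missing information
principle \citep{orchard}. \citet{sundberg} treats incomplete data from an
exponential family by writing the log-likelihood as a difference of two
log-partition functions, as we do, and obtains asymptotic normality of a
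consistent root of the likelihood equations. For finitely many possible
observations, \citet{birch} handles the global maximizer under an assumed
separation condition like the one in Section~\ref{sec:geometry}. These last two
are the closest proofs we know. The argument above handles global maximizers
and arbitrary observation spaces together, and it derives the separation
from $\beta$.

More recent treatments go through general theory. \citet{zhang} and
\citet{ibu} establish consistency under indirect observation by reducing it to
the conditions of classical consistency theorems. \citet{steinberger} develops
efficiency under local privacy from differentiability in quadratic mean, and
his Lemma~3.1 contains the score and information formulas for private channels.

The individual devices in our proof are all known. The Cauchy--Schwarz step in
\eqref{eqn:cs} is the Hammersley--Chapman--Robbins inequality
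\citep{hammersley,chapman}, read as a lower bound on a divergence. Quadratic
upper bounds on the logarithm are used for mixture likelihood ratios by
\citet{gassiat}. Localization by convexity is standard for fully observed
exponential families \citep{berk}, and Step~2 is the expansion of
\citet{cramer}. Transferring expectations through a channel by an unbiased
correction, as in \eqref{eqn:transfer}, is the basis of learning from corrupted
labels in \citet{rooyen}. Our contribution is the combination: using $\beta$ to
put the marginal likelihood under the same bound \eqref{eqn:key} that holds
trivially for the moment objective.

The constant $B$ is at least $|\sY|$, which is exponentially large in
structured prediction. This has no effect on the limit laws, but a useful
finite-sample version of Step~1 would need a sharper inequality than
\eqref{eqn:quadratic}.

\appendix

\section{Variances for the structured privacy schemes}
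\label{sec:privacy}

As in the source's appendix, let $\phi(y)\in\{0,1\}^d$, without centering.
For $t>0$, set
\[
  q_t=\frac{e^{t/2}}{1+e^{t/2}},\qquad
  \sigma_t^2=\frac{q_t(1-q_t)}{(2q_t-1)^2}.
\]
To \emph{release a bit $b$ at level $t$} is to report $\tilde b=b$ with
probability $q_t$, and $\tilde b=1-b$ otherwise. The debiased report
$(\tilde b-1+q_t)/(2q_t-1)$ has mean $b$ and variance $\sigma_t^2$.

Let $\alpha>0$ be the privacy parameter. \emph{Coordinate release} draws $j$
uniformly from $\{1,\dots,d\}$, reveals $j$, and releases $\phi(y)[j]$ at level
$\alpha$. Here $\beta=d\,z\,e_j$, where $z$ is the debiased report and $e_j$ is
the $j$th basis vector. The \emph{per-value} scheme releases all coordinates
independently at level $\alpha/\bar\delta$, where
$\bar\delta\ge\max_y\|\phi(y)\|_1$. Here $\beta$ is the vector of debiased
reports. Both choices of $\beta$ are bounded and satisfy \eqref{eqn:unbiased}.

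\begin{theorem}[{\citealp[Theorems~1 and~2]{rfdl}}]
For these two schemes, $\vMom=\sI^{-1}+\sI^{-1}H\sI^{-1}$, where $H$ is
respectively
\[
  H^{\mathrm{cr}}=d\,\sigma_\alpha^2 I_d
    +\E\big[d\diag(\phi(y))^2-\phi(y)^{\otimes2}\big]
  \qquad\text{and}\qquad
  H^{\mathrm{pv}}=\sigma_{\alpha/\bar\delta}^2\,I_d .
\]
\end{theorem}

\begin{proof}
For coordinate release, averaging over $j$ gives
$\E[\beta^{\otimes2}\mid y]=d\sum_j(\sigma_\alpha^2+\phi(y)[j]^2)\,e_je_j^\top$,
and subtracting $\phi(y)^{\otimes2}$ gives $\cov[\beta\mid y]$. For the
per-value scheme, the coordinates of $\beta$ are independent given $y$, each
with variance $\sigma_{\alpha/\bar\delta}^2$. In both cases, average over $y$
and apply \eqref{eqn:mom}.
\end{proof}

\end{document}
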